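# How reliably a given influence network can beat the simple average

Claude

*Autonomous unpublished manuscript*

**A group with one dominant member can be closer to the truth than the simple average with probability approaching one, if its initial estimates are suitably distributed. Here, we ask which other influence networks can do so. We consider collective estimates that are fixed weighted averages of independent, identically distributed estimates, and we attach an explicit index $K$ to every non-uniform vector of weights. We prove that the probability of failing to beat the simple average, minimized over all distributions and truths, lies between $(1-o(1))/K$ and $(1+\log K)/K$. The error term vanishes as $K\to\infty$, uniformly in the group size, and both ends are asymptotically attained. Thus a sequence of networks can win with probability tending to one, in contexts that may depend on the network, exactly when $K\to\infty$. A ring with a single chord meets this condition, while power-law influence meets it only from Zipf's exponent onward. The lower bound rests on an inequality for random permutations that extends the Manickam–Miklós–Singhi bound, in asymptotic form, from two-level weights to arbitrary weights.**

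## 1 Introduction

When people revise numerical estimates after hearing one another, standard models make their collective estimate a weighted average of the initial ones, with weights set by the influence network [1, 2]. For unbiased estimates of bounded variance, a large group finds the truth when no member keeps a non-negligible weight [2]. Later work asks how influence should be matched to individual accuracy in order to reduce the variance [3].

Almaatouq, Rahimian, Burton and Alhajri [4] introduced a different comparison. They studied the probability $\Omega$ that the network's estimate is closer to the truth than the simple average, an instance of Pitman closeness [5]. For networks with one hub and equally weighted followers, they proved that $\Omega\to1$ under sufficiently heavy tails. They concluded that a network must be judged together with its estimation context. Becker, Almaatouq and Horvát [6] applied this view to group discussion.

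These results do not say how much a favorable context can do for other networks. Two lines of mathematical work bear on that question. Bellec and Fritz [7] posed the problem of maximizing $\mathbb P(\sum c_iX_i>0)$ over i.i.d. variables. They solved it for $c=(1,1,-2)$ and gave a convergent hierarchy of finite optimization problems for any fixed $c$. Separately, the Manickam–Miklós–Singhi (MMS) conjecture [8, 9] states that if $n\ge4k$ numbers sum to zero, then at least a fraction $k/n$ of their $k$-subsets have nonnegative sum. Pokrovskiy [10] proved it for $n\ge10^{46}k$, and complete proofs have recently been posted [11, 12, 13]. In our setting, MMS concerns networks with just two levels of influence.

In this study, we ask *how reliably an arbitrary network can beat the simple average when the context is as favorable to it as possible*. We answer with one index of the weights, which determines the optimal failure probability up to a logarithmic factor. We also show that the index alone cannot determine it more closely.

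## 2 Theoretical Model

A group of $n$ agents estimates a quantity $\theta>0$. The initial estimates $X_1,\dots,X_n$ are i.i.d. with a law $F$ on $(0,\infty)$, and the pair $(F,\theta)$ is the *estimation context*. A *network* is represented by its influence weights $w_i\ge0$, which sum to one and do not depend on the estimates. We assume throughout that they are not all equal. Write $X_w=\sum_iw_iX_i$ and $\bar X=\frac1n\sum_iX_i$. The outcome studied in [4], and the quantity studied here, are
$$
\Omega(w,F,\theta)=\mathbb P\big(|X_w-\theta|<|\bar X-\theta|\big),\qquad
\delta(w)=\inf_{F,\theta}\big(1-\Omega(w,F,\theta)\big).
$$
We call a sequence of networks *decisive* if $\delta\to0$ along it.

Let $c_i=nw_i-1$ be the *excess influence* of agent $i$. Then $\sum_ic_i=0$ and $X_w-\bar X=\frac1n\sum_ic_iX_i$. We define the *leverage* of the network, or of any nonzero vector $c$ with zero sum, as
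$$
K=\max_{\emptyset\ne B\subseteq\{1,\dots,n\}}\ \frac1{|B|}\Big(n-\inf_{t\in\mathbb R}\sum_{i\notin B}e^{tc_i}\Big).\tag{1}
$$

To interpret (1), remove the agents in $B$. Reweight the others, as evenly as possible, so that their mean excess influence is zero again. By the Gibbs variational principle, the infimum in (1) is the effective number of agents left: the exponential of the entropy of this reweighting, or zero if none exists. Thus $K$ is the largest effective loss of agents per agent removed.

Leverage lies in $(1,n]$ and is unchanged when $c$ is multiplied by a nonzero constant. If $k$ agents share one weight and the rest share another, then $K=n/\min(k,n-k)$ (SI section S1). In particular, the one-hub networks of [4], for which $X_w=\omega X_1+(1-\omega)\bar X$, have $K=n$ at every centralization $0<\omega\le1$.

## 3 Results

**Leverage governs the best attainable reliability.** Our main result applies to every network and every group size.

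**Theorem 1.**

*(a) Every network satisfies*
$$\delta(w)\le\frac{1+\log K}{K},$$
*even if the contexts are restricted to two-point distributions.*

*(b) For each $\gamma\in(0,1)$ there is a constant $K_0$, depending only on $\gamma$, such that every network satisfies*
$$\delta(w)\ge\frac{1-\gamma}{\max(K,K_0)}.$$
*The same lower bound holds for $1-\Omega$ with any real $\theta$ and any exchangeable real-valued estimates.*

*(c) The one-hub networks have $\delta=1/K$. There is also a sequence of networks with $K\to\infty$ and $\delta=(1+o(1))(\log K)/K$.*

Part (b) needs no assumption on tails or moments. It covers arbitrarily dependent estimates when agents are placed in the network uniformly at random. It follows from a combinatorial inequality.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a constant $K_0$ with the following property. Let $c\in\mathbb R^n$ be a nonzero vector with zero sum and leverage $K$, let $x\in\mathbb R^n$ be arbitrary, and let $\pi$ be a uniform random permutation. Then*
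$$
\mathbb P\Big(\sum_{j=1}^nc_{\pi(j)}x_j\ge0\Big)\ge\frac{1-\gamma}{\max(K,K_0)}.
$$

For two-level $c$, this is the MMS bound up to a factor $1-o(1)$ as $n/k\to\infty$. In that case the exact results [10–13] are stronger. The contribution of Theorem 2 is that it covers all weights, with the best possible leading constant. Together with the proof of Theorem 1(a), it also places $1-\sup\mathbb P(\sum c_iX_i>0)$ between the same two bounds, for every nonzero zero-sum instance of the problem in [7].

**Which networks are decisive.** Theorem 1 gives a criterion in terms of the weights alone.

**Corollary 3.** *A sequence of networks is decisive if and only if $K\to\infty$. In particular, as $n\to\infty$:*

*(i) It is decisive if its Theil index $\sum_iw_i\log(nw_i)$ tends to infinity. This holds whenever the largest weight stays bounded away from zero.*

*(ii) If $w_i\propto i^{-s}$ for a fixed $s>0$, it is decisive if and only if $s\ge1$.*

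Part (i) shows that a dominant agent suffices however the remaining influence is divided. Dominance is not necessary, though. If every agent of a connected undirected graph repeatedly averages over herself and her neighbors, her limiting weight is proportional to her degree plus one. A ring with one chord then has two levels of influence and $K=n/2$.

| Network | Largest weight | Leverage | Decisive |
|---|---|---|---|
| One hub | at least $\omega$ | $n$ | yes |
| $w_i\propto 1/i$ | $\sim1/\log n$ | at least $\log n$ | yes |
| $w_i\propto i^{-s}$, $0<s<1$ | $\sim(1-s)n^{s-1}$ | bounded | no |
| Ring with one chord | $4/(3n+2)$ | $n/2$ | yes |

For fixed $\omega$ and $s$ and large $n$, the rows are in decreasing order of centralization. Decisiveness is therefore not monotone in centralization.

## 4 Discussion

Almaatouq et al. [4] showed that the merit of a network depends on the context. Our results measure how far that dependence can go. A network of bounded leverage fails to beat the simple average with probability bounded away from zero, whatever the bias, the tails or the group size. A network of large leverage almost always wins in some context, and that context can have bounded estimates.

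These conclusions have limits. First, $\Omega$ records how often a network wins and ignores the margin, which is tiny for the ring with a chord. Second, the favorable context may depend on the network, and we do not characterize the sequences that win in a single fixed context. Third, our proof gives no explicit $K_0$, so it does not provide numerical lower bounds for small groups.

Finally, Theorem 2 is symmetric in $c$ and the centered vector $x$. Leverage can therefore also be computed from a group's centered initial estimates, without knowing the truth. Under random placement, near-certain improvement requires large leverage of both the network and the estimates.

## Materials and Methods

**Upper bound and sharpness.** The favorable context makes a rare deviation likely to miss the set $B$ in (1). An exponential Markov inequality controls the other agents (SI section S2.1). The two extremal families are treated in section S3.

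**Lower bound.** We sort the products $c_ix_j$ and condition on the largest one that the permutation selects. Leverage bounds the Laplace transform of the remaining sum from below. We convert this into a bound on the probability that the remainder does not cancel the large term, and the resulting contributions telescope (section S2.4). Combining one large term with a small-deviation bound follows Alon, Huang and Sudakov [14], who used Feige's inequality [15] on the MMS problem.

**Results used.** We use Banach's theorem [16] that a symmetric multilinear form $T$ on a real Hilbert space has norm $\sup_{\|b\|=1}|T(b,\dots,b)|$. We also use that the expected order statistics $g_1,\dots,g_d$ of $d$ standard normal variables satisfy $\frac1d\sum g_i^2\to1$ [17]. Lemma 1 is a variant of estimates by Bobkov [18], Roos [19], and Han and Niles-Weed [20], and we include its proof.

# Supplementary Information

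Section S1 records properties of leverage. Section S2 proves Theorem 1(a), Theorem 1(b) and Theorem 2. Section S3 proves Theorem 1(c), and section S4 proves Corollary 3.

**Preliminary notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. For $z:[n]\to\mathbb R$, we write $\langle z\rangle=\frac1n\sum_iz(i)$. Under $\mathbb P$, the permutation $\pi$ of $[n]$ is uniform.

## S1 The leverage of a network

By (1), a number $\kappa$ satisfies $\kappa\ge K$ if and only if
$$
\frac1n\sum_{i\notin B}e^{tc_i}\ge1-\frac{\kappa|B|}{n}\qquad\text{for all }B\subseteq[n],\ t\in\mathbb R.\tag{S.1}
$$
The case $B=\emptyset$ always holds, by Jensen's inequality. Minimizing over $B$ shows that (S.1) is equivalent to
$$
\sum_{i=1}^n\min(e^{tc_i},\kappa)\ge n\qquad\text{for all }t\in\mathbb R.\tag{S.2}
$$
Taking $B=\{i:c_i\ge0\}$ and $t\to\infty$ in (1) gives
$$
K\ge n/\#\{i:c_i\ge0\}>1,\tag{S.3}
$$
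and the same holds with $-c$ in place of $c$.

Suppose $c$ has two levels, of sizes $k$ and $n-k$, and put $\kappa=n/\min(k,n-k)$. Then $K\ge\kappa$ by (S.3). Conversely, (S.2) holds for this $\kappa$. If one level reaches the cap, that level alone contributes at least $n$. Otherwise Jensen's inequality applies. Hence $K=\kappa$.

## S2 Theoretical analysis of $\delta$

### S2.1 The favorable context

Fix $1<\kappa<K$. Choose $B$, of size $b\ge1$, and $t$ such that $\sum_{i\notin B}e^{tc_i}\le n-\kappa b$. Necessarily $t\neq0$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $q=(\log\kappa)/(\kappa b)$. Separating the event that $\xi_i=1$ for some $i\in B$, and using Markov's inequality on its complement,
$$
\begin{aligned}
\mathbb P\Big(t\sum_ic_i\xi_i\ge0\Big)&\le qb+(1-q)^b\prod_{i\notin B}\big(1+q(e^{tc_i}-1)\big)\\
&\le qb+\exp\Big(q\sum_{i\notin B}e^{tc_i}-qn\Big)\le\frac{1+\log\kappa}{\kappa}.
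\end{aligned}
$$
Take $X_i=3+\operatorname{sgn}(t)\xi_i$ and $\theta=1$. Both collective estimates exceed $\theta$, so the network wins exactly when $t\sum_ic_i\xi_i<0$. Letting $\kappa\uparrow K$ proves Theorem 1(a). ∎

### S2.2 From contexts to permutations

Let $p(c)=\min_x\mathbb P(\sum_jc_{\pi(j)}x_j\ge0)$. For exchangeable estimates and an independent $\pi$, the pair $(X_w,\bar X)$ has the same law as $(\sum_jw_{\pi(j)}X_j,\bar X)$. Condition on the estimates, and choose $\tau\in\{-1,1\}$ with $\tau(\bar X-\theta)\ge0$. The network fails whenever $\sum_jc_{\pi(j)}\tau X_j\ge0$. Therefore
$$
1-\Omega\ge p(c),\tag{S.4}
$$
and Theorem 1(b) follows from Theorem 2.

The sums given by the $n$ cyclic shifts of any permutation add up to zero, so at least one is nonnegative. This familiar averaging argument gives
$$
p(c)\ge1/n.\tag{S.5}
$$

### S2.3 Two lemmas on products

The first lemma compares sampling with and without replacement.

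**Lemma 1.** *Let $0<\varepsilon\le1/6$, let $J\subseteq[n]$ have $|J|\le\varepsilon n$, and let $z_j:[n]\to\mathbb R$ for $j\in J$. Then*
$$
\Big|\mathbb E\prod_{j\in J}z_j(\pi(j))-\prod_{j\in J}\langle z_j\rangle\Big|\le4\varepsilon\prod_{j\in J}\langle z_j^2\rangle^{1/2}.
$$

*Proof.* On mean-zero functions with norm $\langle b^2\rangle^{1/2}$, consider the symmetric multilinear form $T_s(b_1,\dots,b_s)=\mathbb E\prod_{j\le s}b_j(\pi(j))$. Note that $T_1=0$. If $\langle b\rangle=0$ and $\langle b^2\rangle=1$, the arithmetic–geometric mean inequality gives, for complex $\zeta$,
$$
\Big|\prod_i(1+\zeta b(i))\Big|^2\le(1+|\zeta|^2)^n\le e^{n|\zeta|^2}.
$$
The coefficient of $\zeta^s$ in the product is $\binom nsT_s(b,\dots,b)$. Cauchy's estimate on the circle $|\zeta|^2=s/n$ bounds its modulus by $(en/s)^{s/2}\le e^{s/2}\binom ns^{1/2}$. By Banach's theorem, $\|T_s\|^2\le e^s/\binom ns$.

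Write $z_j=\langle z_j\rangle+b_j$ and expand the product over subsets of $J$. By Cauchy–Schwarz, the square of the difference in the lemma is at most
$$
\Big(\sum_{s\ge2}\binom{|J|}s\|T_s\|^2\Big)\prod_{j\in J}\big(\langle z_j\rangle^2+\langle b_j^2\rangle\big)\le\sum_{s\ge2}(e\varepsilon)^s\prod_{j\in J}\langle z_j^2\rangle .
$$
The last sum is at most $16\varepsilon^2$. ∎

The second lemma bounds higher moments independently of the number of factors.

**Lemma 2.** *For $0<\alpha<1\le b$ there is $A=A(\alpha,b)\ge1$ with the following property. Suppose finitely many random variables $y_j\in[0,b]$ satisfy $\mathbb Ey_j\ge\alpha$ for each $j$, $\prod_j\mathbb Ey_j\ge\alpha$, and $\prod_j\mathbb Ey_j^2\le4$. Then $\prod_j\mathbb Ey_j^q\le A$ for $q=4$ and $q=8$.*

*Proof.* The variable $v_j=y_j/\mathbb Ey_j$ has mean one and lies in $[0,b/\alpha]$. Put $S=28(b/\alpha)^6$. Taylor's formula at $1$ and Bernoulli's inequality give
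$$\mathbb Ev_j^q\le1+S\operatorname{Var}v_j\le(\mathbb Ev_j^2)^S.$$
Since $\prod_j\mathbb Ev_j^2\le4/\alpha^2$ and $\prod_j\mathbb Ey_j\le2$, we may take $A=2^8(4/\alpha^2)^S$. ∎

### S2.4 The main inequality

We now prove Theorem 2. Give the *cell* $(i,j)$, in row $i$ and column $j$, the value $a_{ij}=c_ix_j$. Say that $\pi$ *hits* this cell if $\pi(j)=i$. Put $Y=\sum_ja_{\pi(j)j}$ and $p=\mathbb P(Y\ge0)$.

Suppose the theorem fails for some $\gamma$. Then there is a sequence of examples $(n,c,x,\kappa)$ with
$$
\kappa\ge K,\qquad\kappa\to\infty,\qquad p<(1-\gamma)/\kappa.\tag{S.6}
$$
Thus $p\to0$, and $n\to\infty$ by (S.5). Limits, and the word "eventually", refer to this sequence. We may assume that the $x_j$ are distinct, because a small perturbation preserves each of the finitely many strict inequalities $Y<0$.

Fix the following constants, in this order. They depend only on $\gamma$.

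- Choose $\alpha\in(0,1)$ with $(1-\alpha)^2>1-\gamma$, and put $\ell=\log(4/\alpha^2)$.
- Let $A=A(\alpha,e^{\ell/2})$ be given by Lemma 2.
- Choose $\varepsilon\in(0,1/6]$ with $4\varepsilon\sqrt A+\sqrt{2\varepsilon A}\le\alpha^2/4$.
- Put $L=48/(\alpha\varepsilon)$.

Let $k=\lfloor\varepsilon n/2\rfloor$. Call the columns with the $k$ largest and the $k$ smallest $x_j$ *outer*, and the other $N=n-2k$ columns *inner*. Adding a constant to $x$ does not change $Y$, so we may assume that the inner $x_j$ sum to zero. Put
$$
x_*=\max_{j\text{ inner}}|x_j|,\qquad D=x_*\|c\|_2>0 .
$$
At least $k$ outer columns have $|x_j|\ge x_*$.

#### S2.4.1 Conditioning on the largest cell

List the cells of positive value as $e_1,e_2,\dots$, in nonincreasing order of value. There are at least $n-1$ of them, since every column with $x_j\ne0$ contains one. Let $n_j(r)$ be the number of the cells $e_1,\dots,e_r$ that lie in column $j$, and define
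$$
f_j(r)=\Big(1-\frac{\kappa n_j(r)}n\Big)_+,\qquad\rho(r)=\prod_jf_j(r).
$$
Then $\rho(0)=1$ and $\rho(r)\le e^{-\kappa r/n}$. So eventually there is a first index $r^*$ with $\rho(r^*)<\alpha$, and
$$
r^*\le1+(n/\kappa)\log(1/\alpha)=o(n).
$$
A positive cell in an inner column is exceeded by $k$ cells in its own row. Hence $e_1,\dots,e_{r^*}$ eventually all lie in outer columns.

For $1\le r\le r^*$, write $e_r=(i_0,j_0)$ and
$$
h=a_{i_0j_0},\qquad Q=\mathbb P(\,\cdot\mid\pi(j_0)=i_0),\qquad Y'=\sum_{j\ne j_0}a_{\pi(j)j},\qquad\rho'_r=\prod_{j\ne j_0}f_j(r-1).
$$
Let $H$ be the event that $\pi$ hits none of $e_1,\dots,e_{r-1}$. We will show that eventually, for all $r\le r^*$,
$$
Q(H,\ Y'\ge-h)\ge\rho'_r-\alpha^2.\tag{S.7}
$$

This will finish the proof. Indeed, $\rho'_r\ge\rho(r-1)\ge\alpha$, so the right side of (S.7) is at least $(1-\alpha)\rho_r'$. Also $\rho(r-1)-\rho(r)\le\kappa\rho'_r/n$. The events that $e_r$ is the first listed cell hit by $\pi$ are disjoint, and $Y=h+Y'$ under $Q$. Therefore
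$$
p\ge\frac{1-\alpha}n\sum_{r\le r^*}\rho'_r\ge\frac{1-\alpha}\kappa\big(1-\rho(r^*)\big)\ge\frac{(1-\alpha)^2}\kappa ,
$$
which contradicts (S.6).

It suffices to prove that (S.7) eventually holds for an arbitrary choice of one $r\le r^*$ in each example. Fix such a choice, and let $J$ be the set of outer columns other than $j_0$. For $\lambda\ge0$, define
$$
z_{j,\lambda}(i)=e^{\lambda a_{ij}}\,\mathbf 1\{(i,j)\notin\{e_1,\dots,e_{r-1}\}\},\qquad M(\lambda)=\prod_{j\in J}\langle z_{j,\lambda}\rangle .
$$
The ordering of the cells, and (S.1) with $t=\lambda x_j$, give for every column $j$ and every $\lambda\ge0$
$$
0\le z_{j,\lambda}\le e^{\lambda h},\qquad\langle z_{j,\lambda}\rangle\ge f_j(r-1)\ge\alpha,\qquad M(\lambda)\ge\rho'_r\ge\alpha.\tag{S.8}
$$
Finally, set $\lambda_0=\min(\ell/h,\ L/D)$.

#### S2.4.2 The remainder is rarely large and positive

We claim that
$$
Q(\lambda_0Y'\ge3\eta)\to0\qquad\text{for each fixed }\eta>0.\tag{S.9}
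$$
The proof shows that many transpositions remove the cell $e_r$ at little cost to $Y'$.

Let $I$ be the set of rows $i$ with $\lambda_0a_{ij_0}\ge-\eta$. Choose $T$ with $e^{-T\eta}=\alpha/2$. By (S.8) and $\lambda_0h\le\ell$,
$$
\alpha\le\langle z_{j_0,T\lambda_0}\rangle\le\alpha/2+e^{T\ell}|I|/n ,
$$
so $|I|/n$ is bounded away from zero.

Let $C$ be the set of inner columns $j$ with $\lambda_0a_{i_0j}\ge-\eta$. Over the inner columns, the numbers $\lambda_0a_{i_0j}$ sum to zero and are at most $\lambda_0D\le L$. Hence $|C|\ge N\eta/(L+\eta)$.

Under $Q$, the number of $j\in C$ with $\pi(j)\in I$ is hypergeometric. Its mean $|C|(|I|-1)/(n-1)$ is of order $n$, and its variance is at most its mean. Moreover, for every $\pi$,
$$
\sum_{j\text{ inner}}(\lambda_0a_{\pi(j)j})^2\le\lambda_0^2D^2\le L^2 ,
$$
so at most $L^2/\eta^2$ inner columns have $\lambda_0a_{\pi(j)j}>\eta$. By Chebyshev's inequality, there is a constant $\beta>0$ such that, with $Q$-probability tending to one, at least $\beta n$ inner columns $j$ satisfy
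$$
\lambda_0\big(a_{\pi(j)j_0}+a_{i_0j}-a_{\pi(j)j}\big)\ge-3\eta .
$$

Exchanging $\pi(j_0)$ and $\pi(j)$ produces a permutation whose total is $Y'+a_{\pi(j)j_0}+a_{i_0j}-a_{\pi(j)j}$. If $\pi$ has law $Q$ and $j$ is independent and uniform on $[n]$, the permutation after the exchange is uniform. Consequently,
$$
p\ge\beta\big(Q(\lambda_0Y'\ge3\eta)-o(1)\big).
$$
Since $p\to0$, this proves (S.9).

#### S2.4.3 From the Laplace transform to a probability

We next show that, uniformly over $0<\lambda\le\lambda_0$ with $M(\lambda)\le4$,
$$
M(\lambda)\le Q(H,\ Y'\ge-h)+e^{-\lambda h}+\alpha^2/4+o(1).\tag{S.10}
$$

By (S.8), Lemma 2 applies to the functions $z_{j,\lambda/2}$, $j\in J$. It gives $M(2\lambda)\le A$ and $M(4\lambda)\le A$. Put $Z=\prod_{j\in J}z_{j,\lambda}(\pi(j))$. Two applications of Lemma 1 give
$$
\mathbb EZ\ge M(\lambda)-4\varepsilon\sqrt A,\qquad\mathbb EZ^2\le A+4\varepsilon\sqrt A\le2A .
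$$
The law of $(\pi(j))_{j\in J}$ under $Q$ is its law under $\mathbb P$ conditioned on $i_0\notin\pi(J)$. That event has probability at least $1-\varepsilon$. Since $Z\ge0$, Cauchy–Schwarz and the choice of $\varepsilon$ yield
$$
\mathbb E_QZ\ge\mathbb EZ-\sqrt{2\varepsilon A}\ge M(\lambda)-\alpha^2/4,\qquad\mathbb E_QZ^2\le4A .
$$

Let $U=\sum_{j\text{ inner}}a_{\pi(j)j}$. Condition on the values of $\pi$ on the outer columns. Let $R$ be the set of unused rows and $\bar c_R$ the mean of $c$ over $R$. Since the inner $x_j$ sum to zero, $U$ has conditional mean zero and conditional variance
$$
\frac1{N-1}\sum_{j\text{ inner}}x_j^2\ \sum_{i\in R}(c_i-\bar c_R)^2\le2D^2 .
$$
So $V=Z(1+\lambda U)$ satisfies
$$
\mathbb E_QV\ge M(\lambda)-\alpha^2/4,\qquad\mathbb E_QV^2\le4A(1+2L^2).\tag{S.11}
$$

Under $Q$, the cells $e_1,\dots,e_{r-1}$ can be hit only in columns of $J$. Thus
$$V\le Ze^{\lambda U}=e^{\lambda Y'}\mathbf 1_H.$$
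For each $\eta>0$, it follows that
$$
(V-1)_+\le e^{3\eta}-1+|V|\,\mathbf 1\{\lambda_0Y'\ge3\eta\}.
$$
By (S.9), (S.11) and Cauchy–Schwarz, and since $\eta$ is arbitrary, $\mathbb E_Q(V-1)_+\to0$ uniformly in $\lambda$. The bound $V\le e^{\lambda Y'}\mathbf 1_H$ also gives
$$
V\le\mathbf 1\{H,\ Y'\ge-h\}+e^{-\lambda h}+(V-1)_+ .
$$
Taking expectations and using (S.11) proves (S.10).

#### S2.4.4 Identifying the scale

The right side of (S.10) is eventually less than $3$, so $M$ does not take the value $4$ on $(0,\lambda_0]$. Since $M$ is continuous and $M(0)\le1$, we eventually have
$$
M(\lambda_0)<4.\tag{S.12}
$$

Suppose that $\lambda_0=L/D$. Eventually, at least $k-r^*\ge\varepsilon n/4$ columns $j\in J$ have $|x_j|\ge x_*$ and contain none of $e_1,\dots,e_r$. For such a column, the numbers $v_i=\lambda_0a_{ij}$ sum to zero and satisfy $\|v\|_2\ge L\ge1$. The elementary inequality $e^u-1-u\ge u^2/(3\max(1,|u|))$ gives
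$$
\langle z_{j,\lambda_0}\rangle=1+\frac1n\sum_i(e^{v_i}-1-v_i)\ge1+\frac{\|v\|_2}{3n}\ge1+\frac L{3n}.
$$
By (S.8), the other factors of $M(\lambda_0)$ have product at least $\alpha$. Hence $M(\lambda_0)\ge\alpha(1+\varepsilon L/12)>4$, contradicting (S.12).

So eventually $\lambda_0=\ell/h$. By (S.12), we may apply (S.10) at $\lambda_0$. Using $M(\lambda_0)\ge\rho'_r$ and $e^{-\ell}=\alpha^2/4$, we obtain
$$
Q(H,\ Y'\ge-h)\ge\rho'_r-\alpha^2/2-o(1).
$$
This proves (S.7), and with it Theorem 2. ∎

## S3 Both bounds are attained

### S3.1 One hub

Here $K=n$, and $\delta\ge1/n$ by (S.4) and (S.5). For the reverse inequality we use geometrically spaced values, as in [7]. Let $F$ be uniform on $\{n,n^2,\dots,n^m\}$ and let $\theta=1$. As $m\to\infty$, the estimates are distinct with probability tending to one. If the hub's estimate is not the largest, then $X_1\le\max_iX_i/n<\bar X$, so $\theta<X_w<\bar X$. Hence $\delta=1/n=1/K$.

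### S3.2 One hub with unequal followers

Fix $\sigma>0$ and put $d=n-1$. Let $g_1,\dots,g_d$ be the expected order statistics of $d$ standard normal variables. They satisfy $\sum g_i=0$, $\max|g_i|\le\sqrt{2\log d}$ and $\frac1d\sum g_i^2\to1$. Define
$$
c_1=1,\qquad c_{i+1}=-\frac1d+\frac{\sigma g_i}{\sqrt d}\quad(1\le i\le d).
$$
A small positive multiple of $c$ is the excess influence vector of a network. This scaling changes neither $K$ nor $p(c)$.

**Leverage.** As $n\to\infty$, the entries $c_2,\dots,c_n$ tend to zero uniformly. Their sum is $-1$, and their sum of squares tends to $\sigma^2$. Taking $B=\{1\}$ and $t=\sigma^{-2}$ in (1) gives
$$
\liminf_{n\to\infty}K\ge1+t-\frac{t^2\sigma^2}2=1+\frac1{2\sigma^2}.\tag{S.13}
$$

**Reduction to a Gaussian problem.** Choose a nonconstant $x$ attaining $p(c)$, normalized so that $\sum x_j=0$ and $\sum x_j^2=n$. Let $W_n$ be the entry of $x$ assigned to row $1$. It has mean zero and variance one. Let $\tilde x_1,\dots,\tilde x_d$ be the other entries after centering, so that $\sum\tilde x_j^2=n-(1+1/d)W_n^2$.

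Following Hájek [21], assign these entries using the ranks $R_j$ of independent standard normal variables $G_1,\dots,G_d$. The permutation sum is then
$$
Y=(1+1/d)W_n+\frac\sigma{\sqrt d}\sum_j\tilde x_jg_{R_j}.
$$
The errors $\Delta_j=G_j-g_{R_j}$ are exchangeable. Since $g_{R_1}=\mathbb E[G_1\mid R_1]$, we have $\mathbb E\Delta_1^2=1-\frac1d\sum g_i^2\to0$. Since $\sum\tilde x_j=0$, we also have $\mathbb E(\sum\tilde x_j\Delta_j)^2\le2n\,\mathbb E\Delta_1^2=o(n)$. So replacing $g_{R_j}$ by $G_j$ changes $Y$ by a term that tends to zero in probability.

Every subsequence has a further subsequence along which $W_n$ converges in law to some $W$ with $\mathbb EW=0$ and $\mathbb EW^2\le1$. Along it, $Y$ converges in law to $W+\sigma G$, where $G$ is an independent standard normal variable. This limit has no atoms. Thus
$$
\liminf_{n\to\infty}p(c)\ge q(\sigma):=\inf_{\mathbb EW=0,\ \mathbb EW^2\le1}\mathbb P(W+\sigma G\ge0).\tag{S.14}
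$$

**The Gaussian problem.** Fix $\eta\in(0,1)$, let $\sigma\to0$, and put $u=\sigma\sqrt{2(1-\eta)\log\sigma^{-2}}$. We show that $q(\sigma)\ge(1-o(1))u^2$. It is enough to consider $W$ with $\mathbb P(W+\sigma G\ge0)\le u^2$.

Since $\mathbb P(\sigma G\ge u)=\sigma^{2(1-\eta)+o(1)}$, independence gives
$$\mathbb P(W\ge-u)\le u^2/\mathbb P(\sigma G\ge u)\to0.$$
Hence $\mathbb EW_+=\mathbb E(-W)_+\ge(1-o(1))u$. Also $\mathbb P(W>0)\le2u^2$, so $\mathbb E[W;W\ge1]\ge(1-o(1))u$. By Cauchy–Schwarz, $\mathbb P(W\ge1)\ge(1-o(1))u^2$. Therefore
$$
\mathbb P(W+\sigma G\ge0)\ge\mathbb P(W\ge1)\,\mathbb P(\sigma G\ge-1)\ge(1-o(1))u^2 ,
$$
uniformly in $W$.

As $\eta$ is arbitrary, $q(\sigma)\ge(1-o(1))(\log\kappa)/\kappa$ with $\kappa=1/(2\sigma^2)$. For each $\sigma$, take $n$ large enough in (S.13) and (S.14). Then $K\ge\kappa$, and (S.4) gives
$$
\delta\ge(1-o(1))\frac{\log\kappa}\kappa\ge(1-o(1))\frac{\log K}K .
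$$
Together with Theorem 1(a), this proves Theorem 1(c). ∎

## S4 Families of networks

The criterion in Corollary 3 is immediate from Theorem 1(a) and (b).

### S4.1 Diverging Theil index

We use the classical relation between entropy and weighted averages at tail index one (compare [22]). Let the estimates have the totally skewed stable law with characteristic function $\exp(-\frac\pi2|t|-\mathrm it\log|t|)$, and let $\theta=1$. Write $\mathcal H=-\sum_iw_i\log w_i$. Multiplying characteristic functions shows that $X_w-\mathcal H$ and $\bar X-\log n$ both have the law of $X_1$.

The Theil index equals $\log n-\mathcal H$. If it tends to infinity, then $|\bar X-\theta|-|X_w-\theta|\to\infty$ in probability, so $\Omega\to1$. Theorem 1(b) allows real-valued estimates and therefore forces $K\to\infty$. Finally, $\mathcal H\le\log2+(1-\max_iw_i)\log n$, so the Theil index is at least $(\max_iw_i)\log n-\log2$. This proves (i).

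### S4.2 Power-law influence

Let $w_i\propto i^{-s}$. The number of agents with $c_i\ge0$ is at most $n/\log n$ if $s=1$, and at most $n^{1/s}$ if $s>1$. In both cases $K\to\infty$ by (S.3).

Now let $0<s<1$ and put $v_i=nw_i=c_i+1$. We verify (S.2) for all large $n$, with $\kappa$ depending only on $s$. For $0<y\le1$, we have $v_{\lceil yn\rceil}\to(1-s)y^{-s}$. So there is $b\in(0,1)$ such that, for large $n$, at least $bn$ agents have $c_i\ge b$ and at least $bn$ have $c_i\le-b$. Put $t_0=b^{-1}\log(1/b)$ and $\Gamma=2/(1-s)$. Choose $\kappa$ with
$$
\kappa\ge\max\big(1/b,\ e^{t_0},\ 1+\Gamma(\log\kappa+t_0)\big).
$$

If $|t|\ge t_0$, one of those two groups alone contributes at least $n$ to the sum in (S.2).

If $|t|<t_0$, let $B=\{i:tc_i>\log\kappa\}$. When $B$ is empty, Jensen's inequality gives (S.2). Otherwise $t>0$, because $c_i\ge-1$, and so $B=\{1,\dots,m\}$ for some $m<n$. Since $\sum_{i\le m}i^{-s}\le m^{1-s}/(1-s)$, we have $\sum_{i\le m}v_i\le m\Gamma v_{m+1}$. Also $tv_{m+1}\le\log\kappa+t_0$. Hence $\sum_{i\in B}(1+tc_i)\le m\kappa$, and
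$$
\sum_i\min(e^{tc_i},\kappa)\ge m\kappa+\sum_{i\notin B}(1+tc_i)\ge\sum_i(1+tc_i)=n .
$$
Thus $K\le\kappa$ for all large $n$, which proves (ii). ∎
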